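\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\mathsf{R}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\tr}{\mathsf{Tr}}
\newcommand{\sd}{\mathsf{sd}_\lambda}
\newcommand{\diag}{\mathsf{diag}}

\title{Semi-supervised Active Regression Beyond the Squared Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-supervised active regression, part of a dataset $X$ comes with labels and the other labels have to be bought. Devvrit, Rajaraman and Awasthi bounded the number of purchases under the squared loss in terms of the \emph{reduced rank} of $X$, and asked for instance dependent guarantees under other losses. We determine the right parameter for the $\ell_p$ losses with $1<p\le 2$, where the goal is
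\[
\E\|X\widehat\beta-Y\|_p^p\le(1+\epsilon)\min_\beta\|X\beta-Y\|_p^p .
\]
We define an \emph{$\ell_p$ reduced rank} $\rr_p$ by a concave program, and give a non-adaptive algorithm that makes $O(\rr_p/\epsilon)$ queries, with no further dependence on the dimension or the number of points. The parameter is exact. For every $X$, when rows may be repeated, the optimal adaptive query complexity is $(1+o(1))\frac{p}{2(p-1)}\rr_p/\epsilon$ as $\epsilon\to0$. For $p<2$ our bound is out of reach of Lewis weight sampling and of coresets of the unlabelled data: on $k$ unlabelled points both can need $\Omega(k^{1-p/2})$ labels while $\rr_p=O(1)$. The parameter $\rr_1$ gives instance dependent guarantees for the hinge loss and the log-loss, and for least absolute deviations, where it is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

A learner who pays for labels rarely starts with none. Devvrit, Rajaraman and Awasthi \cite{DRA} model this situation as \emph{semi-supervised active regression}. The learner sees a matrix $X$ made of an unlabelled block $X_1\in\R^{n_1\times d}$ and a block $X_2\in\R^{n_2\times d}$ whose labels are known. It may query labels of $X_1$, and must come within a factor $1+\epsilon$ of the optimal loss on all of $X$. The labels and the choice of the labelled block are arbitrary. Regularization is a special case, since a penalty can be written as labelled rows.

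For the squared loss, $O(\rr_X/\epsilon)$ queries suffice, where $\rr_X=\tr((X^TX)^{-1}X_1^TX_1)$ is the reduced rank \cite{DRA}. That paper leaves other losses open and names the hinge loss and the log-loss as examples. The reduced rank is the total leverage score of the unlabelled rows. So for the robust losses $\ell_p$, $p<2$, the natural guess is their total Lewis weight. We show that this guess can be too large by an unbounded factor, and we find the correct quantity.

Let $U$ index the unlabelled rows. For a positive vector $u$, let $P(u)$ be the orthogonal projector onto the column space of $\diag(u)^{1/2-1/p}X$. For $1\le p\le2$, the \emph{$\ell_p$ reduced rank} is
\begin{equation}\label{eq:def}
\rr_p=\rr_p(X)=\sup_{u>0,\ \sum_j u_j=1}\Psi(u)^2,\qquad \Psi(u)=\sum_{i\in U}\sqrt{u_iP_{ii}(u)} .
\end{equation}
The function $\Psi$ is concave, $\rr_2=\rr_X$, and $\rr_p=d$ when nothing is labelled.

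\medskip\noindent\textbf{The query complexity of every design.} For $1<p\le2$ and every $\epsilon\le 1$, we show that $O(\rr_p/\epsilon)$ queries suffice, all chosen before any label is read (Theorem~\ref{thm:main}). For every $X$ with repeatable rows, $\epsilon$ times the optimal query complexity converges to $\frac{p}{2(p-1)}\rr_p$, even if queries may be adaptive (Theorem~\ref{thm:exact}). The upper bound also shows that $\ell_p$ versions of ridge and kernel ridge regression need only $O(\sd/\epsilon)$ and $O(d_\lambda/\epsilon)$ labels, where $\sd$ and $d_\lambda$ are the usual statistical and effective dimensions.

\medskip\noindent\textbf{Fewer labels than a coreset.} A standard approach replaces the unlabelled part of the loss by a weighted sum of a few of its terms. For $p<2$ this can require $\Omega(n_1^{1-p/2})$ terms when $\rr_p\le9$ (Theorem~\ref{thm:barrier}).

\medskip\noindent\textbf{Absolute deviations, hinge and log-loss.} For $p=1$ we use $O(\rr_1\log (2d)/\epsilon^2)$ queries, which is optimal for every design up to logarithmic factors as $\epsilon\to0$. The upper bound extends to the hinge loss and the log-loss, with an extra factor that depends on the usual complexity parameter $\mu$ (Theorems~\ref{thm:lip} and~\ref{thm:lad}).

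\medskip\noindent\textbf{Techniques.} We use the labelled data in two ways. First, we subtract a small linear combination of labelled examples from each unlabelled example. This control variate removes the heavy tails that defeat reweighting. Second, we reduce the problem to itself. We buy $O(\rr_p)$ labels and treat them as additional a-priori data with a large weight, which shrinks the reduced rank by a constant factor. A solution of the new instance is a warm start for the old one, and the costs form a geometric series. No spectral sparsification is needed, even at $p=2$.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:rank} discusses $\rr_p$. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:lower} the exact asymptotics, and Section~\ref{sec:lip} the results for Lipschitz losses. Proofs not given in the text are in the appendices.

\subsection{Related Work}

For least squares without labelled data, Chen and Price \cite{CP} proved the optimal bound $O(d/\epsilon)$ using spectral sparsification \cite{BSS,LS}. The algorithm of \cite{DRA} builds on theirs. Its conference version \cite{RDA} adds an instance-wise lower bound in a distributional model, which our model with repeated rows follows. Gajjar et al.\ \cite{GKMMZ} give effective-dimension bounds for constrained least squares.

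Lewis weight sampling \cite{Lewis,CohenPeng} gives $\widetilde O(d/\epsilon^2)$ queries for $p=1$ \cite{CD,PPP}, $\widetilde O(d/\epsilon)$ for $1<p<2$ \cite{MMWY}, and $\widetilde O(d^{p/2}/\epsilon^{p-1})$ for $p>2$ \cite{WY}. For the hinge loss and log-loss on $\mu$-complex data \cite{MSSW} it gives $\widetilde O(\mu^2d/\epsilon^2)$ \cite{MMR}, and for the log-loss the dependence on $\mu$ was later made linear \cite{MO}. These bounds do not improve when labelled data is available.

Several of our tools are classical. Definition \eqref{eq:def} is a change of density in the spirit of Lewis and Maurey. Our inner solver is stochastic dual averaging with restarts \cite{JN}. The recursion resembles iterative row sampling \cite{LMP}, with the reduced rank in place of the number of rows. The lower bounds use the van Trees inequality \cite{GL}, and the sharp constant is attained by stratified sampling, which was used for active least squares in \cite{SM}.

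\section{Preliminaries}\label{sec:prelim}

The rows of $X$ are $x_1,\dots,x_n$, where $n=n_1+n_2$, and $[n]=U\cup L$ is the split into unlabelled and labelled rows. We assume that $X$ has full column rank. Zero rows add a constant to the loss and do not affect $\rr_p$, so we discard them, here and in every instance we construct. An instance with no unlabelled rows is solved exactly.

We write $F(\beta)=\|X\beta-Y\|_p^p$, with minimizer $\beta^*$ and minimum $\opt$, and we set
\[
q=\frac p{p-1},\qquad \alpha=\frac2p-1=1-\frac2q,\qquad \|\beta\|=\|X\beta\|_p,\qquad \|v\|_*=\min\{\|b\|_q:X^Tb=v\}.
\]
The last two norms are dual to each other. Also $w(U)=\sum_{i\in U}w_i$, and $z^{\langle s\rangle}=|z|^s\,\mathrm{sgn}(z)$ entrywise. Unless stated otherwise, the constants $C,c$ and those in $O(\cdot)$ depend only on $p$. Queries are counted in expectation.

\medskip\noindent\textbf{Reweighted designs:} Let $H_u=\sum_ju_j^{-\alpha}x_jx_j^T$, so that $P_{ij}(u)=(u_iu_j)^{-\alpha/2}x_i^TH_u^{-1}x_j$. Then
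\begin{equation}\label{eq:h}
h_i(u):=u_i^\alpha P_{ii}(u)=x_i^TH_u^{-1}x_i=\min\Big\{\sum\nolimits_ju_j^\alpha b_j^2:X^Tb=x_i\Big\}.
\end{equation}
For $\alpha>0$, the function $h_i^{1/\alpha}$ is a minimum of concave nondecreasing functions of $u$. Hence $u_i^a(h_i^{1/\alpha})^b$ is concave and nondecreasing whenever $a,b\ge0$ and $a+b\le1$. This covers $\sqrt{u_iP_{ii}}$, $u_iP_{ii}$ and $u_i^{3/4}P_{ii}^{1/4}$. For $\alpha=0$ the same properties hold because $P$ is constant.

\medskip\noindent\textbf{Sampling:} To \emph{sample at rates} $\pi\in\R^U_{>0}$ with $T\ge\pi(U)$ draws means to draw $I_0,\dots,I_{T-1}$ independently, each equal to $i$ with probability $\pi_i/T$ and blank otherwise. A blank draw costs nothing, and terms indexed by it are zero. The number $\xi_i$ of draws equal to $i$ has mean $\pi_i$.

\medskip\noindent\textbf{Standard facts:} For $1\le p\le 2$ the Lewis weights $\omega>0$ satisfy $P_{jj}(\omega)=\omega_j$, $\sum_j\omega_j=d$ and $|x_j^T\beta|^p\le\omega_j\|\beta\|^p$ \cite{Lewis,CohenPeng}. Rosenthal's inequality \cite{Ros} states that, for independent $Z_t$ and $2\le q<\infty$,
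\[
\E\Big|\sum\nolimits_t(Z_t-\E Z_t)\Big|^q\le C\Big(\sum\nolimits_t\E Z_t^2\Big)^{q/2}+C\sum\nolimits_t\E|Z_t|^q .
\]
For $1<p\le2$ one has $\|a\|_p^2+(p-1)\|b\|_p^2\le\frac12(\|a+b\|_p^2+\|a-b\|_p^2)$ \cite{BCL}. Taking $a\pm b$ to be the residuals of $\beta$ and $\beta^*$ gives $\|\beta-\beta^*\|^2\le C(F(\beta)^{2/p}-\opt^{2/p})$, and therefore
\begin{equation}\label{eq:uc}
\|\beta-\beta^*\|^p\le C\,(F(\beta)-\opt)^{p/2}F(\beta)^{1-p/2}.
\end{equation}

\section{Motivating the $\ell_p$ reduced rank}\label{sec:rank}

Suppose the optimal residual on row $j$ has magnitude $u_j^{1/p}$. Near the optimum, $F$ then looks like a least squares problem with Gram matrix $H_u$. Spending $m_i$ labels on row $i$ leaves an excess loss proportional to $\sum_iu_iP_{ii}(u)/m_i$, and the best allocation of $m$ labels makes this $\Psi(u)^2/m$. So $\rr_p$ describes the hardest local problem. Our task is to show that the global problem is no harder, although $u$ is unknown and $F$ is far from quadratic.

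Call $A\in\R^{n\times U}$ a \emph{lift} if $X^TA=X_1^T$. For a positive vector $v$, let $S_v(A)$ be the $\ell_q$ norm of the vector whose $j$-th entry is $(\sum_{i\in U}A_{ji}^2v_i^{-\alpha})^{1/2}$. Lifts certify upper bounds on $\rr_p$.

\begin{lemma}\label{lem:cert}
For $1\le p\le2$, every lift $A$ and every $v>0$, we have $\sqrt{\rr_p}\le v(U)^{\alpha/2}S_v(A)$.
\end{lemma}

Recall the statistical dimension $\sd(X_1)=\tr((X_1^TX_1+\lambda I)^{-1}X_1^TX_1)$, for $\lambda>0$.

\begin{lemma}\label{lem:props}
Let $1\le p\le2$.
\begin{enumerate}
\item[(i)] $\rr_2=\rr_X$, and $\rr_p$ is unchanged if every row is repeated $N$ times.
\item[(ii)] $\rr_p\le\omega(U)\le d$, with equality throughout if $L=\emptyset$.
\item[(iii)] $\|X_1\beta\|_p^p\le\sqrt{\rr_p}\,\|X\beta\|_p^p$ for all $\beta$.
\item[(iv)] If $\|X_2\beta\|_p^2\ge n_1^\alpha\lambda\|\beta\|_2^2$ for all $\beta$, then $\rr_p\le2\,\sd(X_1)$.
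\end{enumerate}
\end{lemma}

The first inequality in (ii) can be very loose, and a better choice of sampling weights does not close the gap.

\begin{theorem}\label{thm:barrier}
For $1\le p<2$ and every $k$ there is an instance with $k$ unlabelled rows, $\rr_p\le9$ and $\omega(U)\ge k^{1-p/2}/2$, with the following property. For every $S\subseteq U$ with $|S|\le k^{1-p/2}/200$ and all weights $s_i\ge0$, every minimizer of
\[
\|X_2\beta-Y_2\|_p^p+\sum\nolimits_{i\in S}s_i|x_i^T\beta-y_i|^p
\]
has loss at least $1.6\,\opt$.
\end{theorem}

\begin{proof}
Write $\beta=(t,z_1,\dots,z_k)$ and take
\[
F(\beta)=\sum\nolimits_i|t+z_i-1|^p+\tfrac k2|t|^p+k^{p/2}\sum\nolimits_i|z_i|^p,
\]
where the first sum is the unlabelled part. The $i$-th unlabelled row is $(2/k)^{1/p}$ times the labelled row of $t$ plus $k^{-1/2}$ times the labelled row of $z_i$. This lift has $S_{\mathbf 1}(A)\le3k^{-\alpha/2}$, so $\rr_p\le9$ by Lemma~\ref{lem:cert}. Testing the direction $z_i$ shows that $\omega_i\ge1/(1+k^{p/2})$.

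The point $t=0$, $z=\mathbf 1_S$ has reweighted loss $|S|k^{p/2}\le k/200$. So a minimizer has $|t|\le0.1$, and it has $z_i=0$ for $i\notin S$. Its true loss is at least $0.995\cdot0.81k>0.8k$. The point $t=1$, $z=0$ shows that $\opt\le k/2$.
\end{proof}

In this example a heavily weighted row is fitted cheaply by its private coordinate $z_i$. Subtracting a small multiple of the labelled row of $z_i$ removes the problem. Our algorithm finds such corrections in general.

\section{Algorithm}\label{sec:alg}

\begin{theorem}\label{thm:main}
Let $1<p\le2$ and $0<\epsilon\le1$. For every $X$ and $Y$, Algorithm~\ref{alg:main} makes $O(\rr_p/\epsilon)$ queries and returns $\widehat\beta$ with $\E F(\widehat\beta)\le(1+\epsilon)\opt$. The queried indices do not depend on $Y$.
\end{theorem}

By Markov's inequality, this also gives a fixed budget of $O(\rr_p/\epsilon)$ queries and a $(1+\epsilon)$-approximation with probability $0.99$. The algorithm solves polynomially many explicit convex programs in expectation. We treat their solutions as exact.

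\begin{corollary}
For $1<p\le2$, $O(\sd(X_1)/\epsilon)$ queries suffice for the loss $\|X_1\beta-Y_1\|_p^p+n_1^{1-p/2}(\lambda\|\beta\|_2^2)^{p/2}$. For its kernel version with kernel matrix $K$, $O(d_\lambda/\epsilon)$ queries suffice, where $d_\lambda=\tr((K+\lambda I)^{-1}K)$.
\end{corollary}

\begin{proof}
Euclidean space embeds into a finite-dimensional $\ell_p$ space with distortion $1+\epsilon$ \cite{FLM}. So there is an $X_2$ for which $\|X_2\beta\|_p^p$ lies between the penalty and $(1+\epsilon)^p$ times the penalty. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:props}(iv), and rescale $\epsilon$. For kernels take $X_1=\sqrt K$.
\end{proof}

\begin{algorithm}[htb]
\caption{Semi-supervised active $\ell_p$ regression ($c_1$ is a small constant depending on $p$)}\label{alg:main}
\begin{algorithmic}[1]
\Function{Coarse}{$X,Y$}
\State Compute balanced weights for $X$, with total $W$ (Lemma~\ref{lem:weights}).
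\If{$W\le1/4$} $\beta^\circ\gets\argmin_\beta\|X_2\beta-Y_2\|_p$
\Else{} build $(X',Y')$ by Lemma~\ref{lem:halve} and set $\beta^\circ\gets\textsc{Coarse}(X',Y')$
\EndIf
\State \Return $\textsc{Refine}(\beta^\circ,c_1,1/2)$, run on $(X,Y)$
\EndFunction
\State $\widehat\beta\gets\textsc{Coarse}(X,Y)$
\For{$k=0,\dots,\lceil\log_2(1/\epsilon)\rceil-1$} $\widehat\beta\gets\textsc{Refine}(\widehat\beta,\ c_12^{-k(1-p/2)},\ 2^{-k-2})$
\EndFor
\State \Return $\widehat\beta$
\end{algorithmic}
\end{algorithm}

\subsection{Labelled examples as control variates}

\begin{definition}[Balanced weights]
A vector $w\in\R^n_{>0}$ with total $W=\sum_jw_j$ is \emph{balanced} if, with $P=P(w)$,
\[
\text{(a) }P_{ii}\le w_i\ \text{ for } i\in U,\qquad
\text{(b) }\sum\nolimits_{i\in U}P_{ji}^2\le w_j\ \text{ for } j\in[n],\qquad
\text{(c) }\Psi(w)\ge W/36 .
\]
\end{definition}

Lewis weights charge a labelled row its whole leverage score $\sum_{i\in[n]}P_{ji}^2$. Condition (b) charges it only for its interaction with unlabelled rows.

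\begin{lemma}\label{lem:weights}
For $1\le p\le2$, balanced weights exist and can be found by maximizing a concave function. They satisfy $\rr_p\le W\le6^4\rr_p$.
\end{lemma}

Every $w>0$ defines a lift, because $P=P(w)$ fixes $\diag(w)^{-\alpha/2}X$:
\begin{equation}\label{eq:lift}
A_{ji}=P_{ji}(w_i/w_j)^{\alpha/2}=w_j^{1/q}M_{ji}w_i^{1/p},\qquad M_{ji}=P_{ji}/\sqrt{w_jw_i}.
\end{equation}
For $0<\eta\le1$, the \emph{$\eta$-split} writes $A=B+D$, where $B$ keeps the entries with $|M_{ji}|\le1/\eta$ and $D$ keeps the others.

\begin{lemma}\label{lem:split}
Let $w$ be balanced and $\pi_i=w_i/\eta^2$. The rows of $D$ indexed by $U$ vanish, and $\|D\|_{q\to q}\le\eta$. If $p>1$, then for all $g\in\R^U$,
\begin{equation}\label{eq:moments}
\sum_j\Big(\sum_i\frac{B_{ji}^2g_i^2}{\pi_i}\Big)^{q/2}\le\eta^q\|g\|_q^q,\qquad
\sum_{j,i}\frac{|B_{ji}g_i|^q}{\pi_i^{q-1}}\le\eta^q\|g\|_q^q .
\end{equation}
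\end{lemma}

The \emph{corrected examples} $(\widetilde x_i,\widetilde y_i)$ are the rows of $\widetilde X_1=X_1-D^TX=B^TX$ and $\widetilde Y_1=Y_1-D^TY$. Since $D$ involves only labelled rows, $\widetilde y_i$ costs one query.

\subsection{Improving a warm start}

Algorithm~\ref{alg:refine} is dual averaging in which a sampled row moves the iterate along its corrected version. The bias is controlled by $\|D\|_{q\to q}$ and the noise by \eqref{eq:moments}. The procedure commutes with rescaling, so it needs no estimate of $\opt$. We write $J(v)$ for the maximizer of $\langle v,z\rangle-\|z\|^p/p$.

\begin{algorithm}[htb]
\caption{$\textsc{Refine}(\beta^\circ,\rho,\gamma)$ ($C_1\ge1$ is a constant depending on $p$)}\label{alg:refine}
\begin{algorithmic}[1]
\State $\kappa\gets2C_1/\rho$;\quad $\eta\gets\rho^{1/p}\gamma^{1/q}/(2C_1)$;\quad $T\gets\lceil(1+W)/\eta^2\rceil$;\quad $v_0\gets0$.
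\State Form the $\eta$-split for balanced weights $w$, and sample $I_0,\dots,I_{T-1}$ at rates $\pi_i=w_i/\eta^2$.
\For{$t=0,\dots,T-1$}
\State $\beta_t\gets\beta^\circ+a_{t+1}J(v_t)$, where $a_t=(1+1/T)^{-t}$.
\State Evaluate $g_t=(X\beta_t-Y)^{\langle p-1\rangle}$ on $L$ and at $I_t$.
\State $\delta_t\gets g_{t,L}/T+B_{\cdot I_t}\,g_{t,I_t}/\pi_{I_t}$;\quad $v_{t+1}\gets v_t-\kappa X^T\delta_t$. \Comment{$g_{t,L}$ is padded with zeros}
\EndFor
\State \Return $\bar\beta=\frac1T\sum_t\beta_t$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refine}
For $1<p\le 2$ and $\rho,\gamma\in(0,1]$, Algorithm~\ref{alg:refine} makes $O(W\rho^{-2/p}\gamma^{-2/q})$ queries, and
\[
\E F(\bar\beta)\le(1+\gamma)\opt+\rho\|\beta^\circ-\beta^*\|^p .
\]
\end{lemma}

\subsection{Buying labels to shrink the reduced rank}

Sample at rates $\pi_i=w_i/\eta^2$, for a small constant $\eta$. Form a new instance $(X',Y')$, with loss $F'$, from three blocks:
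\begin{equation}\label{eq:new}
\underbrace{(\widetilde X_1,\widetilde Y_1)}_{\text{unlabelled}},\qquad
\underbrace{\eta^{-1}(X_2,Y_2),\qquad\eta^{-1}\diag(\xi_i/\pi_i)^{1/p}(\widetilde X_1,\widetilde Y_1)}_{\text{labelled}} .
\end{equation}
The last block needs only the sampled labels. A query to the new instance costs one query to the old one.

\begin{lemma}\label{lem:halve}
Let $1<p\le2$ and let $\eta=\eta(p)$ be small enough. With probability at least $1/2$, we have $\sum_i\xi_i\le4W/\eta^2$ and the balanced weights computed for $X'$ have total $W'\le W/2$. Resample until this holds, which needs no labels. The resulting instance satisfies, for every fixed $\beta$,
\[
\|X\beta\|_p\le2\|X'\beta\|_p\quad\text{(for every outcome)},\qquad \E F'(\beta)\le CF(\beta).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on the depth of the recursion that \textsc{Coarse} has expected loss at most $2\,\opt$. By Lemma~\ref{lem:refine} with $c_1$ small, it suffices to prove $\E\|\beta^\circ-\beta^*\|^p\le C\,\opt$ with $C$ independent of the depth and of $c_1$.

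If $W\le1/4$, then $\rr_p\le1/4$, and Lemma~\ref{lem:props}(iii) gives
\[
\|\beta^\circ-\beta^*\|^p\le2\|X_2(\beta^\circ-\beta^*)\|_p^p\le2^{p+1}\opt .
\]
Otherwise the induction hypothesis, applied conditionally on $(X',Y')$, gives $\E F'(\beta^\circ)\le2\,\E F'(\beta^*)$. By Lemma~\ref{lem:halve},
\[
\E\|\beta^\circ-\beta^*\|^p\le2^p\,\E\|X'(\beta^\circ-\beta^*)\|_p^p\le4^p\,\E[F'(\beta^\circ)+F'(\beta^*)]\le C\,\opt .
\]
Level $k$ of the recursion makes $O(2^{-k}W)$ queries, so \textsc{Coarse} makes $O(W)$ in total.

Now suppose $\E F(\widehat\beta)\le(1+2^{-k})\opt$ before round $k$ of the main loop. By \eqref{eq:uc} and H\"older's inequality, $\E\|\widehat\beta-\beta^*\|^p\le C2^{-kp/2}\opt$. For small $c_1$, Lemma~\ref{lem:refine} then gives expected loss at most $(1+2^{-k-1})\opt$ after the round. The round costs $O(2^kW)$ queries, because $(2/p-1)+2/q=1$. The total is $O(W/\epsilon)=O(\rr_p/\epsilon)$. No design matrix, weight or sampling rate in the algorithm depends on the labels.
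\end{proof}

\section{Lower bound and exact constant for every design}\label{sec:lower}

On a fixed pool the learner can read all $n_1$ labels, so a lower bound of order $1/\epsilon$ needs repeated rows. Let $X^{(N)}$ contain $N$ copies of each row of $X$, where copies may have different labels. Let $Q_p(X,\epsilon)$ be the infimum of the $m$ such that, for every $N$, some learner for $X^{(N)}$ makes at most $m$ expected queries and has $\E F(\widehat\beta)\le(1+\epsilon)\opt$ on every label vector. Learners may be adaptive and computationally unbounded. Theorem~\ref{thm:main} and Lemma~\ref{lem:props}(i) give $Q_p(X,\epsilon)\le C\rr_p/\epsilon$ for all $\epsilon\le1$.

\begin{theorem}\label{thm:exact}
For every $1<p\le2$ and every $X$,
\[
\lim_{\epsilon\to0}\ \epsilon\,Q_p(X,\epsilon)=\frac{p}{2(p-1)}\,\rr_p(X).
\]
\end{theorem}

For the lower bound, the copies of row $j$ get labels $\pm u_j^{1/p}$, and the signs on unlabelled rows have a small unknown bias. For the upper bound, Jensen's inequality shows that residuals of constant magnitude give both the noisiest gradient and the flattest loss. A minimax argument then yields one allocation of labels that is good for all $u$.

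\section{Absolute deviations, hinge and log-loss}\label{sec:lip}

In this section $p=1$, so $\|\beta\|=\|X\beta\|_1$. For least absolute deviations set $\mu=1$. For classification, let $y_j\in\{\pm1\}$ and $F(\beta)=\sum_j\phi(y_jx_j^T\beta)$, where $\phi(t)=(1-t)_+$ or $\phi(t)=\log(1+e^{-t})$. As in earlier work on relative error for these losses, we assume that the data is not close to separable: the learner knows a $\mu\ge1$ with $\|X\beta\|_1\le\mu F(\beta)$ for all $\beta$. Data that is $\mu_0$-complex in the sense of \cite{MSSW} satisfies this with $\mu=1+\mu_0$.

\begin{theorem}\label{thm:lip}
For each of these three losses and all $\epsilon,\delta\in(0,1)$, there is a non-adaptive learner that makes $O(\mu^2\rr_1\log(2d)/(\epsilon\delta)^2)$ queries and has $F(\widehat\beta)\le(1+\epsilon)\opt$ with probability at least $1-\delta$.
\end{theorem}

The learner minimizes the labelled loss plus a reweighted sample of the corrected examples.

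\begin{theorem}\label{thm:lad}
There are absolute constants $c,\delta_0>0$ such that the following holds for every $X$, all sufficiently small $\epsilon$ and all sufficiently large $N$. Suppose a learner for least absolute deviations on $X^{(N)}$ has $F(\widehat\beta)\le(1+\epsilon)\opt$ with probability at least $1-\delta_0$ on every label vector. Then on some label vector it makes at least $c\,\rr_1/(\epsilon^2\log 2n)$ expected queries.
\end{theorem}

\section{Conclusion}

For $1<p\le2$, the $\ell_p$ reduced rank bounds the query complexity at every accuracy and gives its exact asymptotics on every design. Our lower bounds concern repeated rows, small $\epsilon$ and worst-case a-priori labels. For a fixed $\epsilon$, or for particular a-priori labels such as $Y_2=0$, fewer queries may suffice. At $p=1$ a logarithmic gap remains, and for the hinge loss and the log-loss we have proved only an upper bound.

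\section*{Appendix - A}

\subsection*{Properties of $\rr_p$ (Lemmas~\ref{lem:cert} and~\ref{lem:props})}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $\sum_ju_j=1$. By \eqref{eq:h}, $h_i(u)\le\sum_ju_j^\alpha A_{ji}^2$. Cauchy--Schwarz gives
\[
\Psi(u)=\sum_{i\in U}u_i^{(1-\alpha)/2}\sqrt{h_i(u)}\le\Big(\sum_{i\in U}u_i^{1-\alpha}v_i^\alpha\Big)^{1/2}\Big(\sum_ju_j^\alpha\sum_{i\in U}A_{ji}^2v_i^{-\alpha}\Big)^{1/2}.
\]
Apply H\"older's inequality with exponents $1/\alpha$ and $1/(1-\alpha)=q/2$ to each factor.
\end{proof}

We record one consequence. Let $w$ satisfy (a) and (b), let $A$ be the lift \eqref{eq:lift}, and put $t_j=\sum_{i\in U}P_{ji}^2/w_j\le1$. Then $\sum_iA_{ji}^2w_i^{-\alpha}=w_j^{2/q}t_j$ and $\sum_jw_jt_j=\sum_{i\in U}P_{ii}\le w(U)$. Since $q\ge2$,
\begin{equation}\label{eq:S}
S_w(A)\le w(U)^{1/q},\qquad\text{and hence}\qquad\rr_p\le w(U).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:props}]
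(i) For $p=2$, $P$ is constant and Cauchy--Schwarz gives $\rr_2=\sum_{i\in U}P_{ii}=\rr_X$. For repeated rows, concavity and symmetry let us give all copies of row $j$ the same weight $u_j/N$. Each copy then has leverage score $P_{jj}(u)/N$, so $\Psi$ is unchanged.

(ii) Lewis weights satisfy (a) and (b), so \eqref{eq:S} applies. If $L=\emptyset$, then $\Psi(\omega/d)=\sqrt d$.

(iii) Let $\|\beta\|=1$, take any positive $u_j\ge|x_j^T\beta|^p$, and put $s=\sum_ju_j$. Then $\beta^TH_u\beta\le s$, so $|x_i^T\beta|\le\sqrt{s\,h_i(u)}$. As $\Psi$ is homogeneous of degree $1/2$,
\[
\|X_1\beta\|_p^p\le\sum\nolimits_{i\in U}u_i^{1/q}|x_i^T\beta|\le\sqrt s\,\Psi(u)\le s\sqrt{\rr_p}.
\]
Let $s\downarrow1$.

(iv) Given $u$ with $\sum_ju_j=1$, add $1/n_1$ to its coordinates in $U$ to get $u'$. Write $H_{u'}=G_1+G_2$ for the unlabelled and labelled parts. By monotonicity and Cauchy--Schwarz,
\[
\Psi(u)^2\le\Psi(u')^2\le2\,\tr((G_1+G_2)^{-1}G_1)=2d-2\,\tr((G_1+G_2)^{-1}G_2).
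\]
The two forms show that this bound decreases in $G_2$ and increases in $G_1$. We have $G_1\preceq n_1^\alpha X_1^TX_1$. H\"older's inequality gives $\beta^TG_2\beta\ge\|X_2\beta\|_p^2$, so $G_2\succeq n_1^\alpha\lambda I$. Substituting these matrices gives $2\,\sd(X_1)$.
\end{proof}

\subsection*{Balanced weights and the $\eta$-split (Lemmas~\ref{lem:weights} and~\ref{lem:split})}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For balanced $w$, \eqref{eq:S} gives $\rr_p\le W$, and (c) gives $W^2/6^4\le\Psi(w)^2\le\rr_pW$. It remains to construct $w$. For $p=2$, take $w_i=P_{ii}$ on $U$ and $w_j=\sum_{i\in U}P_{ji}^2+\rr_2/n$ on $L$. Then $\Psi(w)=\rr_2$ and $W\le3\rr_2$.

For $p<2$, let $u$ maximize the concave function $\Theta(u)=\sum_{i\in U}u_i^{3/4}P_{ii}(u)^{1/4}$, subject to $u_j\ge1/(4n)$ for all $j$ and $u(\mathcal J)=1/2$ for each nonempty block $\mathcal J\in\{U,L\}$. Put $t_i=(P_{ii}/u_i)^{1/4}$, so that $\Theta=\sum_iu_it_i$. Differentiating $H_u^{-1}$ gives $u_j\partial_jP_{ii}=\alpha(P_{ij}^2-\mathbf 1_{i=j}P_{ii})$, and hence
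\[
u_j\partial_j\Theta=\frac{3-\alpha}4\,u_jt_j\mathbf 1_{j\in U}+\frac\alpha4\sum_{i\in U}t_i^{-3}P_{ij}^2\ \ge0 .
\]
For $j\in\mathcal J$, the point that equals $\frac1{4|\mathcal J|}\mathbf 1+\frac14e_j$ on $\mathcal J$ and $u$ elsewhere is feasible. First-order optimality and $\nabla\Theta\ge0$ therefore give
\[
\partial_j\Theta\le4\sum\nolimits_{k\in\mathcal J}u_k\partial_k\Theta .
\]
For $\mathcal J=U$, the right side is at most $3\Theta$ by Euler's identity. So $t_j\le6\Theta$, that is, $P_{jj}\le(6\Theta)^4u_j$. For $\mathcal J=L$, the right side is at most $\alpha\sum_it_i^{-3}P_{ii}=\alpha\Theta$. So
\[
\sum\nolimits_{i\in U}P_{ij}^2\le(6\Theta)^3\cdot4\Theta u_j\le(6\Theta)^4u_j .
\]
For $j\in U$ the same bound follows from $\sum_iP_{ij}^2\le P_{jj}$. Since $P$ is invariant under scaling, $w=(6\Theta)^4u$ satisfies (a) and (b). Finally $\Psi(u)\ge\Theta^2$ by Cauchy--Schwarz, so $\Psi(w)\ge36\Theta^4\ge W/36$.
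\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
For $i,j\in U$ we have $|P_{ji}|\le\sqrt{P_{jj}P_{ii}}$, so $|M_{ji}|\le1$ and $D_{ji}=0$. By (a) and (b),
\begin{equation}\label{eq:ds}
\sum\nolimits_jw_jM_{ji}^2\le1\quad(i\in U),\qquad\sum\nolimits_{i\in U}w_iM_{ji}^2\le1\quad(j\in[n]).
\end{equation}
By Jensen's inequality, the operator $(\mathcal Mf)_j=\sum_{i\in U}w_iM_{ji}^2f_i$ is thus a contraction in the $w$-weighted $L_s$ norm, for every $1\le s\le\infty$. Write $g_i=w_i^{1/q}f_i$. We have $|M_{ji}|\le\eta M_{ji}^2$ on the support of $D$, and $|M_{ji}|^q\le\eta^{2-q}M_{ji}^2$ on the support of $B$. Therefore
\[
|(Dg)_j|\le\eta w_j^{1/q}(\mathcal M|f|)_j,\quad
\sum_i\frac{B_{ji}^2g_i^2}{\pi_i}\le\eta^2w_j^{2/q}(\mathcal Mf^2)_j,\quad
\sum_i\frac{|B_{ji}g_i|^q}{\pi_i^{q-1}}\le\eta^qw_j(\mathcal M|f|^q)_j,
\]
where the last two are for $q<\infty$. Use the contraction property with $s=q$, $q/2$ and $1$, respectively.
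\end{proof}

\subsection*{Analysis of \textsc{Refine} (Lemma~\ref{lem:refine})}

\begin{proof}
The expected number of queries is at most $W/\eta^2$, as claimed. Let $\Phi(v)=\|v\|_*^q/q$. Fix $t$ and let $b$ attain $\|v_t\|_*$. The optimality conditions for $b$ and for $z=J(v_t)$ give $Xz=b^{\langle q-1\rangle}$, so $\|z\|=\|b\|_q^{q-1}$. Since $q\ge2$, Taylor's theorem gives
\[
\Phi(v_{t+1})\le\tfrac1q\|b-\kappa\delta_t\|_q^q\le\Phi(v_t)-\kappa\langle Xz,\delta_t\rangle+C\sum\nolimits_j\big(\kappa^2|b_j|^{q-2}\delta_{t,j}^2+\kappa^q|\delta_{t,j}|^q\big).
\]
Let $\E_t$ average over $I_t$, and put $F_t=F(\beta_t)=\|g_t\|_q^q$. By \eqref{eq:moments} and $T\ge\eta^{-2}$,
\[
X^T\E_t\delta_t=\frac{X^T(g_t-Dg_{t,U})}T,\qquad
\|\E_t\delta_t^2\|_{q/2}\le\frac{C\eta^2F_t^{2/q}}T,\qquad
\E_t\|\delta_t\|_q^q\le\frac{C\eta^qF_t}T,
\]
where the square is entrywise. Put $\sigma_t=\kappa\eta F_t^{1/q}$. Using $\|D\|_{q\to q}\le\eta$, H\"older's inequality and then Young's inequality,
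\begin{align}
\E_t\Phi(v_{t+1})&\le\Phi(v_t)-\tfrac\kappa T\langle Xz,g_t\rangle+\tfrac CT\big(\|b\|_q^{q-1}\sigma_t+\|b\|_q^{q-2}\sigma_t^2+\sigma_t^q\big)\notag\\
&\le(1+\tfrac1T)\Phi(v_t)-\tfrac\kappa T\langle Xz,g_t\rangle+\tfrac CT\sigma_t^q .\label{eq:step1}
\end{align}
With $r=\|\beta^*-\beta^\circ\|$, the bound on $D$ and $r\sigma_t\le r^p+\sigma_t^q$ also give
\begin{equation}\label{eq:step2}
-\E_t\langle v_{t+1}-v_t,\beta^*-\beta^\circ\rangle\le\tfrac\kappa T\langle X(\beta^*-\beta^\circ),g_t\rangle+\tfrac1T(r^p+\sigma_t^q).
\end{equation}
Define $\Lambda_t=a_t\Phi(v_t)-\langle v_t,\beta^*-\beta^\circ\rangle$. Multiply \eqref{eq:step1} by $a_{t+1}$ and add \eqref{eq:step2}. We have $a_{t+1}z=\beta_t-\beta^\circ$, and convexity gives $\langle X(\beta_t-\beta^*),g_t\rangle\ge(F_t-\opt)/p$. Hence
\[
\E_t\Lambda_{t+1}-\Lambda_t\le\frac1T\Big(-\frac\kappa p(F_t-\opt)+r^p+C(\kappa\eta)^qF_t\Big).
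\]
Now $\Lambda_0=0$, and $\Lambda_T\ge-Cr^p$ by Young's inequality, because $a_T\ge1/e$. Let $\bar F=\frac1T\sum_t\E F_t$, which is finite since the sample space is finite. Summing over $t$ gives
\[
\bar F-\opt\le C_1\big(r^p/\kappa+\kappa^{q-1}\eta^q\bar F\big)
\]
for a constant $C_1\ge1$ that depends only on $p$. This is the constant used in Algorithm~\ref{alg:refine}. With the values of $\kappa$ and $\eta$ chosen there, the right side equals $\frac\rho2r^p+\frac\gamma2\bar F$. So $\bar F-\opt\le\rho r^p+\gamma\,\opt$, and $\E F(\bar\beta)\le\bar F$ by convexity.
\end{proof}

\subsection*{Shrinking the reduced rank (Lemma~\ref{lem:halve})}

\begin{proof}
We first analyse one sample, without resampling. We construct a random linear map $Z$ such that
\begin{equation}\label{eq:Z}
X'^TZ=X^T,\qquad\E\|Zb\|_q^q\le C\eta^q\|b\|_q^q\quad\text{for each fixed }b\in\R^n,
\end{equation}
where $C$ does not depend on $\eta$. Given $b$, let $\zeta=\sum_{i\in U}(1-\xi_i/\pi_i)b_iB_{\cdot i}$. Each coordinate of $\zeta$ is a centred sum over independent draws, so Rosenthal's inequality and \eqref{eq:moments} give $\E\|\zeta\|_q^q\le C\eta^q\|b\|_q^q$. From $\widetilde X_1^T=X^TB=X_1^T-X^TD$ we get
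\[
X^Tb=\widetilde X_1^Tb_U+X_2^T(b+Db_U)_L,\qquad
\widetilde X_1^Tb_U=\widetilde X_1^T\diag(\xi_i/\pi_i)b_U+X^T\zeta .
\]
Apply the first identity again, with $\zeta$ in place of $b$. In the block order of \eqref{eq:new}, this shows that
\[
Zb=\Big(\zeta_U,\ \ \eta\big(b+\zeta+D(b+\zeta)_U\big)_L,\ \ \eta\,\diag(\xi_i/\pi_i)^{1/q}b_U\Big)
\]
satisfies $X'^TZb=X^Tb$. The moment bound in \eqref{eq:Z} follows from the bound on $\zeta$, from $\|D\|_{q\to q}\le1$, and from $\E\xi_i=\pi_i$.

Since $X'^TZB=X^TB=\widetilde X_1^T$, the matrix $ZB$ is a lift for $X'$. Let $G$ have independent centred Gaussian entries with variances $w_i^{-\alpha}$, $i\in U$. For every matrix $A$ we have $\E_G\|AG\|_q^q=c_qS_w(A)^q$, where $c_q$ depends only on $q$. Apply \eqref{eq:Z} to $b=BG$ and average over $G$. As $B$ is obtained from the lift \eqref{eq:lift} by deleting entries, \eqref{eq:S} gives
\[
\E S_w(ZB)^q\le C\eta^qS_w(B)^q\le C\eta^qW .
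\]
By Lemma~\ref{lem:cert} and $q\alpha/2+1=q/2$, we get $\E\,\rr_p(X')^{q/2}\le C\eta^qW^{q/2}$. Since $W'\le6^4\rr_p(X')$, Markov's inequality gives $\Pr(W'>W/2)\le1/4$ for small $\eta$. It also gives $\Pr(\sum_i\xi_i>4W/\eta^2)\le1/4$. Fix this $\eta$.

By duality, $\|D^Tf\|_p\le\eta\|f_L\|_p$ for every $f\in\R^n$. Taking $f=X\beta$ gives $\|X\beta\|_p\le2\|X'\beta\|_p$. Taking $f=X\beta-Y$ gives $\|\widetilde X_1\beta-\widetilde Y_1\|_p^p\le2^pF(\beta)$. Since $\E\xi_i=\pi_i$, it follows that $\E F'(\beta)\le CF(\beta)$. Resampling conditions on an event of probability at least $1/2$, which at most doubles this expectation.
\end{proof}

\section*{Appendix - B}

\subsection*{An adaptive van Trees inequality}

Let the $\theta_i$, $i\in U$, be independent, where $\theta_i/\delta_i$ has density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. This prior has Fisher information $10/\delta_i^2$. Given $\theta$, all labels are independent. Those of the copies of row $i\in U$ have a law whose density is positive and smooth in $\theta_i$, with Fisher information at most $\mathcal I$. The laws of the a-priori labels do not depend on $\theta$.

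\begin{lemma}\label{lem:vt}
Let $H\succ0$, let $e_i$ be unit vectors for $\|\cdot\|_H$, and let $\beta(\theta)$ be continuously differentiable. Every learner for $X^{(N)}$ with bounded output and at most $m$ expected queries satisfies
\[
\E\|\widehat\beta-\beta(\theta)\|_H^2\ge\frac{\big(\sum_i\E\langle\partial_i\beta(\theta),e_i\rangle_H\big)^2}{\mathcal Im+10\sum_i\delta_i^{-2}} .
\]
\end{lemma}

\begin{proof}
We may assume that no copy is queried twice. Let $s_i$ be the derivative in $\theta_i$ of the joint log-density of $\theta$ and the transcript. It is the score of the prior plus the scores of the answers from row $i$. Given $\theta$, the scores of successive answers are martingale differences. Hence $\E s_is_k=0$ for $i\ne k$, and $\E\|\sum_is_ie_i\|_H^2=\sum_i\E s_i^2$ is at most the denominator. Integration by parts gives $\E[(\widehat\beta-\beta(\theta))s_i]=\E\,\partial_i\beta(\theta)$. Apply Cauchy--Schwarz to $\E\langle\widehat\beta-\beta(\theta),\sum_is_ie_i\rangle_H$.
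\end{proof}

\subsection*{Proof of the exact constant (Theorem~\ref{thm:exact})}

\begin{proof}[Lower bound]
Fix $u>0$ with $\sum_ju_j=1$ and put $H=H_u$. Label each copy of row $j$ by $\pm u_j^{1/p}$ with probabilities $(1\pm\theta_j)/2$, where $\theta_j=0$ on $L$. Let $F_\theta=\E[F\mid\theta]/N$. Then $F_\theta(0)=1$, and $F_\theta$ is smooth near $\beta=0$. At $(\theta,\beta)=(0,0)$,
\[
\nabla F_\theta=0,\qquad\nabla^2F_\theta=p(p-1)H,\qquad\partial_{\theta_i}\nabla F_\theta=-p\,u_i^{1/q}x_i .
\]
By the implicit function theorem, the minimizer $\beta(\theta)$ is smooth near $0$, with $\partial_i\beta(0)=u_i^{1/q}H^{-1}x_i/(p-1)$. This vector has $H$-norm $\sqrt{u_iP_{ii}}/(p-1)$. Let $e_i$ be the unit vector in its direction.

Fix $\nu\in(0,1)$. By continuity and convexity, there is a ball $\mathcal B$ around $0$ such that the following hold for all small enough $\delta$ and all $\|\theta\|_\infty\le\delta$:
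\begin{itemize}
\item $\nabla^2F_\theta\succeq(1-\nu)p(p-1)H$ on $\mathcal B$;
\item $F_\theta>1$ outside $\mathcal B$, so that $\beta(\theta)\in\mathcal B$;
\item $\sum_i\langle\partial_i\beta(\theta),e_i\rangle_H\ge(1-\nu)\Psi(u)/(p-1)$.
\end{itemize}
Use the prior with all $\delta_i=\delta$, so that $\mathcal I=1/(1-\delta^2)$.

Let $m>Q_p(X,\epsilon)$ and take a corresponding learner. Its output satisfies $\E F(\widehat\beta)/N\le(1+\epsilon)\E\min F_\theta$. Replace the output by $0$ when it lies outside $\mathcal B$. This does not increase $F_\theta(\widehat\beta)$, and makes it bounded. As $N\to\infty$ the label frequencies converge, so $\sup_\beta|F(\beta)/(NF_\theta(\beta))-1|\to0$ in probability. Since $\min F_\theta\le1$, Lemma~\ref{lem:vt} gives
\[
\epsilon+o_N(1)\ge\E[F_\theta(\widehat\beta)-\min F_\theta]\ge(1-\nu)^3\,\frac{p}{2(p-1)}\cdot\frac{\Psi(u)^2}{m/(1-\delta^2)+10n/\delta^2}.
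\]
Let $N\to\infty$ and $m\downarrow Q_p(X,\epsilon)$, then $\epsilon\to0$, and then $\delta,\nu\to0$. The supremum over $u$ gives $\liminf\epsilon Q_p\ge\frac q2\rr_p$.
\end{proof}

\begin{proof}[Upper bound]
For a positive probability vector $\pi$ on $U$, let $\Gamma(u,\pi)=\sum_{i\in U}u_i^{2/q}h_i(u)/\pi_i$, extended to $u\ge0$ by the last formula in \eqref{eq:h}. It is concave, upper semicontinuous, nondecreasing and homogeneous of degree one in $u$. It is convex and continuous in $\pi$, and $\inf_\pi\Gamma(u,\pi)=\Psi(u)^2$. With $u$ ranging over the closed simplex, Sion's minimax theorem \cite{Sion} gives
\begin{equation}\label{eq:minimax}
\inf_\pi\max_u\Gamma(u,\pi)=\rr_p .
\end{equation}
Fix $\pi$. In the rest of this proof, constants may depend on $X$, $\pi$ and $p$, but not on $N$, $m$ or the labels.

Divide the loss by $N$, so that $F(\beta)=\sum_jf_j(x_j^T\beta)$, where $f_j(t)=\E|t-y|^p$ and $y$ is the label of a uniformly random copy of row $j$. The learner samples $\lceil m\pi_i\rceil$ copies of each row $i\in U$ with replacement. It replaces $f_i$ by the empirical average, and returns the minimizer $\widehat\beta$ of the resulting function $\widehat F$. This is exact if $\opt=0$. Otherwise, by translation and scaling, assume $\beta^*=0$ and $\opt=1$. Put $u_j=f_j(0)$, $\Delta=F(\widehat\beta)-1$ and $z=\|\widehat\beta\|$.

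Let $G=\nabla F(0)-\nabla\widehat F(0)$. On row $i$ we have $\E|y^{\langle p-1\rangle}|^q=u_i$, and hence $\E|y|^{2p-2}\le u_i^{2/q}$. So for every positive $u'\ge u$,
\begin{equation}\label{eq:G}
\E\|G\|_{H_{u'}^{-1}}^2\le p^2\,\Gamma(u',\pi)/m .
\end{equation}
If $p=2$, then $\Delta=\frac14\|G\|_{H_{u'}^{-1}}^2$, and \eqref{eq:goal} below follows at once. So let $p<2$, which means $q>2$.

Let $\tau$ be the largest, over $i\in U$, of the sup-distances between the empirical and the true distribution function of the labels. For $k$ samples, such a distance exceeds $t$ with probability at most $2e^{-2kt^2}$ \cite{Mas}. Together with Rosenthal's inequality, this shows that $V=\|G\|_*+\tau$ has $\E V^q\le Cm^{-q/2}$.

The function $y\mapsto(t-y)^{\langle p-1\rangle}-(-y)^{\langle p-1\rangle}$ is monotone on each side of $t/2$ and vanishes at infinity. So its total variation is at most $4|t|^{p-1}$. Integrating by parts and using $\nabla\widehat F(\widehat\beta)=0$,
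\begin{equation}\label{eq:grad}
\|\nabla F(\widehat\beta)-G\|_*\le C\tau z^{p-1}.
\end{equation}
Combining this with \eqref{eq:uc} and convexity,
\begin{equation}\label{eq:basic}
c\min(z^2,z^p)\le\Delta\le\langle\nabla F(\widehat\beta),\widehat\beta\rangle\le\|G\|_*z+C\tau z^p .
\end{equation}

Fix $\nu\in(0,1)$. We first show that the event $z>\nu$ contributes $o(1/m)$ to $\E\Delta$. Note that $\Delta\le(1+z)^p$, and let $\tau_0$ be a small constant.
\begin{itemize}
\item If $\nu<z\le1$, then \eqref{eq:basic} gives $z\le CV$, so $\Delta\le C(V/\nu)^q$.
\item If $z>1$ and $\tau\le\tau_0$, then \eqref{eq:basic} gives $z^{p-1}\le CV$, so $\Delta\le CV^q$.
\item If $z>1$ and $\tau>\tau_0$, use $z\le\widehat F(\widehat\beta)^{1/p}+\widehat F(0)^{1/p}\le2\widehat F(0)^{1/p}$ to get $\Delta\le C\widehat F(0)$. Here $\widehat F(0)$ has mean $1$ and is a sum of nonnegative terms, each depending on at most one draw. Conditionally on any one draw, $\Pr(\tau>\tau_0)\le Ce^{-cm}$. So this case contributes at most $Ce^{-cm}$.
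\end{itemize}
Since $q>2$, the three contributions add up to $o(1/m)$, uniformly in the labels.

It remains to treat $z\le\nu$. Put $u_j'=(u_j^{1/p}+\nu)^p$, so that $f_j(t)\le u_j'$ for $|t|\le\nu$. The function $f_j'$ is absolutely continuous, and for almost every such $t$ Jensen's inequality gives
\[
f_j''(t)=p(p-1)\,\E|t-y|^{p-2}\ge p(p-1)f_j(t)^{-\alpha}\ge p(p-1)(u_j')^{-\alpha}.
\]
So $F$ is strongly convex, with matrix $p(p-1)H_{u'}$, on the segment from $0$ to $\widehat\beta$. Using \eqref{eq:grad},
\[
\Delta\le\frac{\|\nabla F(\widehat\beta)\|^2_{H_{u'}^{-1}}}{2p(p-1)}\le\frac{\|G\|^2_{H_{u'}^{-1}}}{2p(p-1)}+C\nu^{p-1}V^2 .
\]
Apply \eqref{eq:G}, note that $\sum_ju'_j\le1+C\nu$, and let $m\to\infty$ and then $\nu\to0$. This yields
\begin{equation}\label{eq:goal}
\limsup_{m\to\infty}\ \sup_{N,Y}\ m\,\E\Delta\le\frac q2\max_u\Gamma(u,\pi).
\end{equation}
The learner makes at most $m+n$ queries, so \eqref{eq:minimax} gives $\limsup\epsilon Q_p\le\frac q2\rr_p$.
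\end{proof}

\subsection*{Lipschitz losses (Theorems~\ref{thm:lip} and~\ref{thm:lad})}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Take balanced weights for $p=1$ and the $\eta$-split with $\eta=\epsilon\delta/(35\mu)$. Put $\Lambda=\log(3d)$ and sample at rates $\pi_i=\Lambda w_i/\eta^2$. This gives the stated number of queries. Let $\phi_i(t)=|t-\widetilde y_i|$ for least absolute deviations, and $\phi_i(t)=\phi(y_it)$ for classification. With $F_L$ the labelled part of the loss, define
\[
\widetilde F(\beta)=F_L(\beta)+\sum_{i\in U}\phi_i(\widetilde x_i^T\beta),\qquad
\widehat F(\beta)=F_L(\beta)+\sum_{i\in U}\frac{\xi_i}{\pi_i}\phi_i(\widetilde x_i^T\beta).
\]
The learner returns a minimizer of $\widehat F$, or $0$ if there is none. Since $\|D^T\|_{1\to1}\le\eta$, all three losses satisfy $|\widetilde F-F|\le\eta\mu F$. They also satisfy $\|\beta-\beta^*\|\le2\mu F(\beta)$.

Let $\sigma_t$ be independent uniform signs and $\zeta=\sum_t\sigma_tB_{\cdot I_t}/\pi_{I_t}$. By the definition of $B$ and \eqref{eq:ds}, the summands of $\zeta_j$ are bounded by $\eta/\Lambda$ and have total variance at most $\eta^2/\Lambda$. With $s=\Lambda/\eta$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{s|\zeta_j|}\le2e^\Lambda$. For $\|\beta\|=1$, Jensen's inequality gives
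\[
e^{s\langle\zeta,X\beta\rangle}\le\sum\nolimits_j|x_j^T\beta|\,e^{s|\zeta_j|}\le\sum\nolimits_j\omega_je^{s|\zeta_j|}.
\]
Taking the supremum over $\beta$ and then expectations, $\E\|X^T\zeta\|_*\le s^{-1}\log(2de^\Lambda)\le2\eta$. Note that $X^T\zeta=\sum_t\sigma_t\widetilde x_{I_t}/\pi_{I_t}$. Symmetrization and the contraction principle for $1$-Lipschitz functions \cite[Lemma 6.3 and Theorem 4.12]{LT} each cost a factor $2$. So for every $r>0$,
\[
\E\sup_{\|\beta-\beta^*\|\le r}\big|(\widehat F-\widetilde F)(\beta)-(\widehat F-\widetilde F)(\beta^*)\big|\le8\eta r .
\]

Fix $a>\opt$. The compact convex set $\mathcal S=\{F\le2a\}$ lies within distance $4\mu a$ of $\beta^*$. Therefore
\[
\E\sup_{\beta\in\mathcal S}\big|(\widehat F-F)(\beta)-(\widehat F-F)(\beta^*)\big|\le(32+3)\eta\mu a=\epsilon\delta a .
\]
With probability at least $1-\delta$, this supremum is at most $\epsilon a$. Then $\widehat F>\widehat F(\beta^*)$ on the boundary of $\mathcal S$. By convexity, $\widehat F$ attains its minimum and all its minimizers lie in $\mathcal S$, so they have $F(\widehat\beta)\le\opt+\epsilon a$. Let $a\downarrow\opt$.
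\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lad}]
Take balanced weights for $p=1$, and put $u=w/W$ and $H=H_u$. Suppose the learner makes at most $m=cW/(\epsilon^2\log2n)$ expected queries on every label vector. Since $W\ge\rr_1$, it suffices to reach a contradiction. Set
\[
V=\frac1{2\log(2n/\delta_0)},\qquad\gamma=\sqrt{\frac W{mV}},\qquad\delta_i=\frac1{\sqrt{mu_i}} .
\]
Both $\gamma$ and the $\delta_i$ tend to $0$ with $\epsilon$. Draw $\theta$ from the prior of Lemma~\ref{lem:vt}, with $\theta_j=0$ on $L$. A copy of row $j$ gets the label $\pm u_j$ with probabilities $(1-\gamma\pm\theta_j)/2$, and otherwise a uniform label in $[-u_j,u_j]$. For small $\epsilon$ we may take $\mathcal I=2$.

Let $F_\theta=\E[F\mid\theta]/N$. A direct computation shows that, on $\mathcal K=\{\beta:|x_j^T\beta|\le u_j\text{ for all }j\}$,
\[
F_\theta(\beta)=\text{const}+\frac\gamma2\|\beta-\beta(\theta)\|_H^2,\qquad\beta(\theta)=\gamma^{-1}H^{-1}X_1^T\theta .
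\]
We need three facts about $\beta(\theta)$.
\begin{itemize}
\item We have $x_j^T\beta(\theta)/u_j=\gamma^{-1}\sum_i\theta_iP_{ji}\sqrt{u_i/u_j}$. By (b), the squared maximal sizes of the summands add up to at most $V$. Hoeffding's inequality and a union bound give $\Pr(\beta(\theta)\notin\mathcal K)\le\delta_0$.
\item We have $\|\partial_i\beta\|_H=\sqrt{u_iP_{ii}}/\gamma$. By (a), $\sum_i\delta_i^2\|\partial_i\beta\|_H^2\le V$. The $\theta_i$ are independent and symmetric, so $\E\|\beta(\theta)\|_H^4\le3V^2$.
\item By Lemma~\ref{lem:vt} and (c), every bounded estimator based on the learner's queries has mean squared $H$-error at least $\Psi(u)^2/(12\gamma^2m)\ge c_0V$, where $c_0=1/(12\cdot6^4)$.
\end{itemize}

For $\beta$ on the boundary of $\mathcal K$, the right derivative of $s\mapsto F_\theta(s\beta)$ at $s=1$ is at least $\min_ju_j-\max_i\delta_i$, which is positive for small $\epsilon$. So we may scale the learner's output down into $\mathcal K$ without increasing $F_\theta$. The labels are bounded and $F_\theta$ is bounded away from $0$, so $\sup_\beta|F(\beta)/(NF_\theta(\beta))-1|\to0$ in probability as $N\to\infty$. Also $\min F_\theta\le1$. For large $N$, with probability at least $1-3\delta_0$, we therefore have
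\[
\|\widehat\beta-\beta(\theta)\|_H^2\le\frac{4\epsilon}\gamma=4V\sqrt{\frac c{V\log2n}}\le\frac{c_0V}2,
\]
provided $c$ is small enough in terms of $\delta_0$.

Finally, project $\widehat\beta$ onto the $H$-ball of radius $r\sqrt V$. When $\beta(\theta)$ lies in this ball, the squared error does not increase and is at most $4r^2V$. Otherwise it is at most $4\|\beta(\theta)\|_H^2$. By the fourth moment bound, the mean squared error is at most
\[
(c_0/2+12r^2\delta_0+12/r^2)\,V .
\]
Choosing $r$ large and then $\delta_0$ small makes this less than $c_0V$, which contradicts the third fact.
\end{proof}

\end{document}
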